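\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fc}{fc}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Half-space representations of the Boolean polynomial polytope with multiple choice constraints\\ for arbitrary hypergraphs}
\author{Claude}
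\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao and Wu described the polytope $\MC^H$ of multiple choice polynomial programming by means of a join tree, which exists only if the hypergraph $H$ is $\alpha$-acyclic. We extend their half-space representation to every hypergraph and prove that the extension has optimal size, up to a logarithmic factor in the exponent. If each decision has $d$ choices, the number of facets lies between $2^{\Omega(d^\rho)}$ and $2^{O(d^\rho\log d)}$. Here $\rho$ is an explicit connectivity parameter of $H$, equal to $0$ if $H$ is $\alpha$-acyclic and at least $2$ otherwise. We also let only some of the decisions grow, the others having fixed and sufficiently many choices, and determine exactly when all facets are lifted from instances of bounded size. The proof disproves a conjecture of Eriksson, Fienberg, Rinaldo and Sullivant (J Symbolic Comput 41 (2006) 222) on three-way tables and gives the correct order of magnitude.
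\end{abstract}

\section{Introduction}

Let $V$ be a partition of $[n]$ into sets of size at least two, which we call \emph{blocks}. Multiple choice polynomial programming (MCPP) is the problem
\begin{equation}
\max_{x\in\cX}\ \sum_{J}c_Jx^J,\qquad
\cX:=\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{i\in I}x_i=1,\ \forall\,I\in V\Big\},
\end{equation}
where $x^J:=\prod_{i\in J}x_i$. For $\sigma\subseteq V$, let $\cJ^\sigma$ be the family of sets formed by taking one index from each block of $\sigma$. Thus $|\cJ^\sigma|=\prod_{I\in\sigma}|I|$ and $\cJ^\varnothing=\{\varnothing\}$. For $x\in\cX$, we write $x|_\sigma$ for the unique $J\in\cJ^\sigma$ with $x^J=1$.

The blocks that interact in the objective are recorded by a hypergraph $H(V,E)$ whose hyperedges have size at least two. Let $\cJ^H$ be the union of the families $\cJ^e$, where $e$ is a hyperedge or a singleton. Shao and Wu \cite{SW} introduced the MCPP polytope
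\begin{equation}
\MC^H:=\conv\big\{(x^J)_{J\in\cJ^H}\ \big|\ x\in\cX\big\}.
\end{equation}
Their main theorem \cite[Theorem 1.1]{SW} assumes that $H$ is $\alpha$-acyclic. It describes $\MC^H$ by nonnegativity and by consistency equations along a join tree. Their second theorem \cite[Theorem 1.2]{SW} determines, for downward-closed $H$, which inequalities lifted from facets of the multilinear polytope induce facets of $\MC^H$. Two questions remain. What replaces the join tree description when $H$ is not $\alpha$-acyclic, and how large must it be? When does lifting from small instances produce all the facets?

\subsection{Contributions of this work}

Our first result answers the first question. Let $T$ be \emph{any} rooted tree with node set $E\neq\varnothing$, with its arcs directed towards the root. Deleting an arc $t$ splits $E$ into two parts. Let $S_t$ be the set of blocks that occur in both parts. For a family $m=(m_t)$ of functions $m_t:\cJ^{S_t}\to\R$, put
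\begin{align}
\delta_em(x)&:=\sum_{t\text{ leaving }e}m_t(x|_{S_t})-\sum_{t\text{ entering }e}m_t(x|_{S_t}),&& e\in E,\ x\in\cX,\\
a_J(m)&:=\max\{\delta_em(x)\mid x\in\cX,\ x|_e=J\},&& e\in E,\ J\in\cJ^e.
\end{align}
Consider the following linear equations in $m$:
\begin{equation}\label{eq:arr}
m_t(J)=0\quad(J\in\cJ^{S_t}),\qquad\quad \delta_em(x)=\delta_em(x')\quad(x|_e=x'|_e).
\end{equation}
Let $\cR_T$ be the finite set of primitive integer vectors $m$ for which some subsystem of \eqref{eq:arr} has solution space $\R m$.

To obtain a short description, we apply this construction only to the cyclic parts of $H$. A \emph{simplex} is a set of blocks that has size at most one or lies in a hyperedge. Two blocks are \emph{adjacent} if they form a simplex. Paths and connectivity refer to this adjacency, and the empty set counts as connected.

\begin{definition}
A set $U\subseteq V$ is \emph{prime} if $U\setminus\sigma$ is connected for every simplex $\sigma\subseteq U$. An \emph{atom} is a maximal prime set. We write an atom as $U=\tau\sqcup K$, where $\tau$ is the intersection of the maximal simplices contained in $U$, and we call $K$ a \emph{core} of $H$. The family of maximal simplices contained in $K$ is denoted by $E_K$. For distinct $e,e'\in E_K$, let
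\begin{equation}
\mu_K(e,e'):=\min\Big\{\prod_{I\in S}|I|\ \Big|\ S\subseteq K\text{ meets every path in $K$ from $e$ to $e'$}\Big\},
\end{equation}
where each block of $e\cap e'$ counts as a path. Let $\mu(H)$ be the largest of these numbers over all $K,e,e'$, and let $\mu(H)=1$ if all cores are empty.
\end{definition}

As in \cite{SW}, $\MC^H_\cap$ is the set of $w\in\R^{\cJ^H}_{\geq0}$ that satisfy $w(I):=\sum_{i\in I}w_i=1$ for $I\in V$ and are locally consistent. Local consistency means that, for each simplex $\sigma$ and $J_0\in\cJ^\sigma$, the sum $\sum_{J\in\cJ^e:J\supseteq J_0}w_J$ is the same for all hyperedges and singletons $e\supseteq\sigma$. We denote this sum by $w_{J_0}$.

\begin{theorem}[Half-space Representation]\label{thm:main}
Let $H(V,E)$ be any hypergraph with $E\neq\varnothing$. There are $c_1,c_2>0$, depending only on $|V|$, such that the following hold.
\begin{enumerate}
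\item[(a)] For every rooted tree $T$ on $E$,
\begin{subequations}\label{eq:rep}
\begin{align}
\MC^H=\bigg\{w\in\R_{\geq0}^{\cJ^H}\ \bigg|\ &w(I)=1,\ \forall\,I\in V;\\
&w_i=\sum_{J\in\cJ^e:J\ni i}w_J,\ \forall\,e\in E,\ i\in I\in e;\label{eq:repb}\\
&\sum_{e\in E}\sum_{J\in\cJ^e}a_J(m)\,w_J\geq0,\ \forall\,m\in\cR_T\bigg\}.\label{eq:repc}
\end{align}
\end{subequations}
\item[(b)] For each nonempty core $K$, choose a rooted tree $T_K$ on $E_K$, and form $a_J(m)$ and $\cR_{T_K}$ in the hypergraph $(K,E_K)$. Then $\MC^H$ is the set of $w\in\MC^H_\cap$ such that, for every atom $\tau\sqcup K$ with $K\neq\varnothing$,
\begin{equation}\label{eq:core}
\sum_{e\in E_K}\sum_{J\in\cJ^e}a_J(m)\,w_{J\cup J_0}\geq0,\qquad\forall\,J_0\in\cJ^\tau,\ m\in\cR_{T_K}.
\end{equation}
The trees can be chosen so that this representation has at most $n^{c_2\mu(H)}$ inequalities.
\item[(c)] Let $\deg I$ be the number of hyperedges containing $I$. If every block satisfies
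\begin{equation}\label{eq:size}
|I|\geq2^{\deg I},
\end{equation}
then every half-space representation of $\MC^H$ has at least $2^{c_1\mu(H)}$ inequalities.
\end{enumerate}
\end{theorem}

Suppose that $T$ is a join tree. Then $S_t=e\cap e'$ for each arc $t=(e,e')$, so $\delta_em(x)$ depends only on $x|_e$. Hence $\cR_T$ consists of the unit vectors and their negatives, and \eqref{eq:repc} says that $e$ and $e'$ give the same marginals on $e\cap e'$. This is \cite[Theorem 1.1]{SW}. Part (a) is an application of duality and dynamic programming. The substance of the theorem is that the bounds in (b) and (c) match for every hypergraph. The logarithmic gap between their exponents cannot be closed in terms of $\mu(H)$ and $n$ (Example~\ref{eg:ends}).

Let $\fc(H)$ denote the number of facets of $\MC^H$. For blocks of equal size, Condition~\eqref{eq:size} can be dropped.

\begin{corollary}\label{cor:equal}
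Let $\rho$ be the largest number of disjoint paths inside a core $K$ between two distinct members of $E_K$, with $\rho=0$ if all cores are empty. If all blocks have size $d$, then
\[
2^{\Omega(d^\rho)}\leq\fc(H)\leq2^{O(d^\rho\log d)},
\]
with constants depending only on $|V|$. Moreover, $\rho=0$ if $H$ is $\alpha$-acyclic, and $\rho\geq2$ otherwise.
\end{corollary}

Every graph with a cycle has $\rho=2$, whatever its treewidth. The complete $r$-uniform hypergraph on more than $r$ blocks has $\rho=r$. On the other hand, take one hyperedge of size $r$ and join a further block to each of its members by an edge. Then $\rho=2$, although the rank is $r$.

Our second result concerns lifting. Replace each block $I$ by a block $I'$, keeping the hypergraph, and let $\pi$ consist of maps $I\to I'$. In a valid inequality for the new instance, substitute $\sum_{J:\pi(J)=J'}w_J$ for each variable $w_{J'}$. The result is valid for $\MC^H$, and we call it a \emph{lifted} inequality. The lifting in \cite{SW} has $|I'|=2$. We identify inequalities whose slacks on $\MC^H$ are positive multiples of each other.

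\begin{theorem}[Completeness of Lifted Inequalities]\label{thm:lift}
Fix the hypergraph $H$, a set $L\subseteq V$, and the sizes of the blocks outside $L$.
\begin{enumerate}
\item[(a)] Suppose that no core contains two adjacent blocks of $L$, and let $\kappa=2^{\prod_{I\notin L}|I|}$. Then, whatever the sizes of the blocks in $L$, every facet of $\MC^H$ is lifted from a facet of an instance in which these blocks have size at most $\kappa$ and the others are unchanged.
\item[(b)] Suppose that the blocks outside $L$ satisfy \eqref{eq:size}, and let those in $L$ have size $d\to\infty$. Then
\[
\fc(H)=\begin{cases}
d^{O(1)}&\text{if no core meets }L,\\
2^{\Omega(d\log d)}&\text{if some core contains two adjacent blocks of }L,\\
2^{\Theta(d)}&\text{otherwise.}
\end{cases}
\]
In the second case, the conclusion of (a) fails for every constant $\kappa$.
\end{enumerate}
\end{theorem}

Thus, under \eqref{eq:size}, the condition in (a) is necessary and sufficient. For $L=V$ it is $\alpha$-acyclicity.

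Let $H$ be a triangle with two blocks of sizes $p\leq q$, and let $L$ consist of the third block. Write $\kappa(p,q)$ for the least $\kappa$ for which the conclusion of (a) holds. Eriksson, Fienberg, Rinaldo and Sullivant conjectured that $\kappa(p,q)\leq q$ \cite[Conjecture 13]{EFRS}.

\begin{corollary}\label{cor:efrs}
For $p\geq3$ and $q\geq p+2$,
\[
\Big(1+\Big\lfloor\frac{q-3}{p-1}\Big\rfloor\Big)^{p-1}\leq\kappa(p,q)\leq\binom{p+q-2}{p-1}.
\]
In particular, $\kappa(3,7)\geq9$, and $\kappa(p,q)=\Theta(q^{p-1})$ for each fixed $p\geq3$.
\end{corollary}

\subsection{Related works}

The polytope $\MC^H$ is known in statistics as the marginal polytope of a hierarchical model \cite{EFRS,WJ}. The connection between acyclicity and local consistency goes back to Vorob'ev \cite{Vor} and to Beeri, Fagin, Maier and Yannakakis \cite{BFMY}. For blocks of size two, Del Pia and Khajavirad \cite{DK} proved that the local relaxation is exact if and only if $H$ is $\alpha$-acyclic. For other hypergraphs, tree decompositions give extended formulations \cite{KK,WJ}, and lower bounds on their size are studied in \cite{AFHMS}. Theorem~\ref{thm:main}(a) can be read as the projection of such a formulation. Parts (b) and (c) concern the original space, where the relevant parameter turns out not to be treewidth.

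The closest earlier work is that of Eriksson et al.\ \cite{EFRS} on the triangle, where lifting is called collapsing. For three blocks of size $d$, they exhibit about $2^{3d-1}$ facets; Corollary~\ref{cor:equal} gives $2^{\Omega(d^2)}$. They deduce $\kappa(2,q)=2$ from work of Vlach \cite{Vlach}. They also observe that $\kappa(p,q)$ is finite, by counting zero patterns of slices. Our proof of Theorem~\ref{thm:lift}(a) applies that observation to each core. It has a counterpart for Markov bases, the independent set theorem of Hillar and Sullivant \cite{HiS}. That a block of size three already makes the triangle complicated is known from De Loera and Onn \cite{DO}. Lifting is also studied in \cite{BMS}, and for Bell polytopes in \cite{Pir05}. The facets of particular families of Bell polytopes are classified in \cite{Pir14,Bell}.

Several of our tools are classical. Atoms come from decomposition by clique separators \cite{Lei}. The corresponding decomposition of the polytope appears in \cite[Lemma 7]{EFRS} and \cite[Theorem 4.1]{SW}. The trees $T_K$ are Gomory--Hu trees \cite{GH}. The lower bound starts from Tseitin's parity constraints \cite{Tse}. These were applied to local consistency by Atserias and Kolaitis \cite{AK}. The slack ``number of violated constraints minus one'' was used for extension complexity by G\"o\"os, Jain and Watson \cite{GJW}. What we add is an averaging argument that extracts distinct facets from such slacks, and a way to produce $2^{\Omega(\mu(H))}$ of them.

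\subsection{Organization and convention}

Section~\ref{sec:basic} translates facets into nonnegative functions. Section~\ref{sec:cores} reduces the problem to cores, and Section~\ref{sec:parity} constructs facets from parity constraints. Theorems~\ref{thm:main} and \ref{thm:lift} are proved in Sections~\ref{sec:main} and \ref{sec:lift}, and Section~\ref{sec:con} lists what remains open. We use the following conventions.
\begin{itemize}
\item Equations are not counted in the size of a representation, so the least possible size is $\fc(H)$.
\item A \emph{table} on $\sigma\subseteq V$ is a function on $\cX$ that depends only on $x|_\sigma$. We also regard it as a function on $\cJ^\sigma$.
\item A nonzero member of a cone is \emph{extreme} if it spans an extreme ray.
\item An \emph{$e$--$e'$ path} meets $e$ exactly in its first block and $e'$ exactly in its last block. Every path from $e$ to $e'$ contains one.
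\end{itemize}

\section{Basic properties}\label{sec:basic}

For $U\subseteq V$, let $\cW(U)$ be the space of sums of tables on simplices contained in $U$. Let $\cC(U)$ be the cone of nonnegative functions in $\cW(U)$. Evaluation at the vertices identifies the affine functions on $\MC^H$ with $\cW(V)$. It identifies the slacks of valid inequalities with $\cC(V)$, and the facets with the extreme rays of $\cC(V)$.

Call a nonempty set $Z\subseteq\cX$ \emph{local} if it is defined by conditions each of which involves only the blocks of one simplex.

\begin{lemma}\label{lem:face}
If $Z$ is local, then the cone $\cC_Z$ of nonnegative functions in $\{f|_Z\mid f\in\cW(V)\}$ has at most $\fc(H)$ extreme rays.
\end{lemma}
\begin{proof}
The number of violated conditions belongs to $\cC(V)$ and vanishes exactly on $Z$. So $Z$ is the vertex set of a face of $\MC^H$, and the extreme rays of $\cC_Z$ correspond to the facets of that face. Each of these is the intersection of the face with a facet of $\MC^H$.
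\end{proof}

The next lemma uses the standard basis of a hierarchical model; see \cite{HoS}.

\begin{lemma}\label{lem:functional}
For $w\in\MC^H_\cap$, there is a linear functional $\Lambda_w$ on $\cW(V)$ with $\Lambda_w(x^J)=w_J$ for all simplices $\sigma$ and all $J\in\cJ^\sigma$. Moreover, $w\in\MC^H$ if and only if $\Lambda_w$ is nonnegative on $\cC(V)$.
\end{lemma}
\begin{proof}
Fix $D\in\cJ^V$. Among the monomials in question, those with $J\cap D=\varnothing$ are linearly independent. Indeed, evaluating them at the points obtained by completing each such $J$ with indices of $D$ gives a unitriangular matrix. Define $\Lambda_w$ on them as required.

For $\bar\imath\in J\cap D$ with $\bar\imath\in I$, we have on $\cX$
\[
x^J=x^{J\setminus\{\bar\imath\}}-\sum_{i\in I\setminus\{\bar\imath\}}x^{(J\setminus\{\bar\imath\})\cup\{i\}}.
\]
The numbers $w_J$ satisfy the same identity by local consistency. Induction on $|J\cap D|$ shows that the chosen monomials span $\cW(V)$ and that $\Lambda_w(x^J)=w_J$ in all cases. Finally, if a valid inequality has slack $f\in\cC(V)$, then its slack at $w$ is $\Lambda_w(f)$.
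\end{proof}

\section{The cores of $H$}\label{sec:cores}

We first show that the cores control the valid inequalities.

\begin{proposition}\label{prop:decomp}
The cone $\cC(V)$ is generated by the functions $x^{J_0}f$, where $\tau\sqcup K$ is an atom, $J_0\in\cJ^\tau$, and $f$ is extreme in $\cC(K)$. Here $\cC(\varnothing)=\R_{\geq0}$.
\end{proposition}
\begin{proof}
Suppose that $U$ is not prime. Then $U=\sigma\sqcup A\sqcup B$, where $\sigma$ is a simplex, $A$ and $B$ are nonempty, and no block of $A$ is adjacent to a block of $B$. Any $f\in\cC(U)$ can be written as $f_1+f_2$ with $f_1\in\cW(\sigma\cup A)$ and $f_2\in\cW(\sigma\cup B)$. Let $h$ be the table on $\sigma$ obtained by minimizing $f_1$ over the choices in $A$. Then $f_1-h\in\cC(\sigma\cup A)$ and $f_2+h\in\cC(\sigma\cup B)$. By induction, $\cC(V)$ is the sum of the cones $\cC(U)$ over prime sets $U$, and hence over atoms.

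Let $U=\tau\sqcup K$ be an atom. Every $f\in\cC(U)$ equals $\sum_{J_0\in\cJ^\tau}x^{J_0}f_{J_0}$, where $f_{J_0}\in\cC(K)$ arises by fixing $x|_\tau=J_0$. Conversely, $\sigma\cup\tau$ is a simplex for every simplex $\sigma\subseteq K$, so $x^{J_0}\cC(K)\subseteq\cC(U)$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $K$ be a nonempty core. Then $K$ is prime, and each of its blocks lies in at least two members of $E_K$ but not in all of them. Hence $|E_K|\geq3$, and every member of $E_K$ has size at least two. Furthermore, all cores are empty if and only if $H$ is $\alpha$-acyclic.
\end{lemma}
\begin{proof}
Let $U=\tau\sqcup K$ be the atom. For a simplex $\sigma\subseteq K$, the set $K\setminus\sigma=U\setminus(\sigma\cup\tau)$ is connected, so $K$ is prime. The members of $E_K$ arise by deleting $\tau$ from the maximal simplices in $U$, so no block lies in all of them. In particular, $K$ is not a simplex. If a block $I$ were in only one member $e$, then deleting the simplex $e\setminus\{I\}$ would separate $I$ from $K\setminus e\neq\varnothing$.

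By \cite[Theorem 3.4]{BFMY}, $H$ is $\alpha$-acyclic if and only if its adjacency graph is chordal and every clique is a simplex. If this fails, a chordless cycle of length at least four, or a clique that is not a simplex, is a prime set. An atom containing it is not a simplex and so has a nonempty core. If it holds, a prime set induces a chordal graph with no clique separator. Such a graph is complete, so every atom is a simplex and has an empty core.
\end{proof}

The following lemma supplies the substitute for a join tree. Its proof is the uncrossing argument of Gomory and Hu \cite{GH}.

\begin{lemma}\label{lem:GH}
For each nonempty core $K$, there is a tree on $E_K$ with $|\cJ^{S_t}|\leq\mu(H)$ for every edge $t$.
\end{lemma}
\begin{proof}
For $A\subseteq E_K$, let $\partial A$ be the set of blocks that occur both in $A$ and in $E_K\setminus A$. Put $\lambda(A)=\sum_{I\in\partial A}\log_2|I|$. This is the cut function of a weighted hypergraph on $E_K$, so it is symmetric and submodular. Call $A$ \emph{tight} if, for some pair $e,e'$, it minimizes $\lambda$ among the sets containing exactly one of $e,e'$.

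A tight set satisfies $\lambda(A)\leq\log_2\mu(H)$. To see this, let $S$ attain $\mu_K(e,e')$. Let $A'$ consist of the members of $E_K$ reachable from $e$ by steps between members that share a block outside $S$. Then $e\in A'$, $e'\notin A'$ and $\partial A'\subseteq S$.

We maintain a tree whose nodes are the parts of a partition of $E_K$, such that the two sides of each edge are tight. We start with one part. Suppose a part $P$ contains distinct $e,e'$, and let $A$ be a minimizer for this pair. Let $B$ be a branch at $P$, that is, the union of the parts in one component of the tree minus $P$. It is a minimizer for some pair $g\in B$, $g'\notin B$. After complementing $A$ if necessary, we have $g\in A$. Then $\lambda(A\cap B)\geq\lambda(B)$, so $\lambda(A\cup B)\leq\lambda(A)$. Since $e,e'\notin B$, we may replace $A$ by $A\cup B$.

The branches are disjoint, so after treating each of them, $A$ splits none. Replace $P$ by two adjacent parts $P\cap A$ and $P\setminus A$, and attach each branch to the part on its own side of $A$. The old edges keep their sides, and the new edge has side $A$. We repeat until all parts are singletons.
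\end{proof}

\section{Facets from parity constraints}\label{sec:parity}

Fix a nonempty core $K$. For $I\in K$, let $E_I=\{g\in E_K\mid I\in g\}$. Each member of $E_K$ is the intersection of $K$ with a hyperedge, so $|E_I|\leq\deg I$.

\begin{definition}
A \emph{state space} is a nonempty set $\Omega\subseteq\prod_{I\in K}\Omega_I$, defined by conditions each of which involves only the blocks of one simplex, where the finite sets $\Omega_I$ satisfy
\begin{equation}\label{eq:room}
|\Omega_I|\cdot2^{|E_I|-1}\leq|I|.
\end{equation}
It is \emph{linked} if any two states are joined by a sequence of states in which each two consecutive ones agree on some member of $E_K$. A \emph{charge} is a map $b:\Omega\to\F_2^{E_K}$ such that each $b(\omega)$ has odd weight and each coordinate $b_g(\omega)$ depends only on $\omega|_g:=(\omega_I)_{I\in g}$.
\end{definition}

\begin{proposition}\label{prop:charges}
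If $\Omega$ is a linked state space, then $\fc(H)$ is at least the number of charges on $\Omega$.
\end{proposition}
\begin{proof}
Let $Y_I$ be the space of even-weight vectors of $\F_2^{E_K}$ supported on $E_I$. It has $2^{|E_I|-1}$ elements. Put $Y=\prod_{I\in K}Y_I$ and $\phi(y)=\sum_Iy_I$. The coordinate $\phi_g(y)$ depends only on $y|_g$.

Adjacent blocks have intersecting sets $E_I$. So for connected $U\subseteq K$, the space $\sum_{I\in U}Y_I$ consists of all even-weight vectors supported on $\bigcup_{I\in U}E_I$. This has two consequences.
\begin{enumerate}
\item[(i)] The image of $\phi$ consists of all even-weight vectors.
\item[(ii)] If $\phi_g(y)=\phi_g(y')$, then some $y^0\in\ker\phi$ agrees with $y+y'$ on $g$.
\end{enumerate}
For (i), take $U=K$. For (ii), take $U=K\setminus g$, which is connected and meets every member of $E_K$ except $g$. The vector $\sum_{I\in g}(y_I+y'_I)$ has even weight and vanishes at $g$. Hence it equals $\sum_{I\in U}y^0_I$ for suitable $y^0_I\in Y_I$.

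By \eqref{eq:room}, we may regard $\Omega_I\times Y_I$ as a subset of $I$. Fix one choice in each block outside $K$. This turns $Z=\Omega\times Y$ into a local subset of $\cX$. The restrictions to $Z$ of the functions in $\cW(V)$ are the sums $\sum_{g\in E_K}G_g(\omega|_g,y|_g)$.

Let $b$ be a charge. Define $z_g(\omega,y)\in\{0,1\}\subset\R$ to be $1$ if $\phi_g(y)\neq b_g(\omega)$, and $0$ otherwise. Put
\begin{equation}
f_b:=\sum_{g\in E_K}z_g-1.
\end{equation}
By (i), for fixed $\omega$ the vector $z=(z_g)$ ranges over exactly the $0$-$1$ vectors of odd weight. Hence $f_b\in\cC_Z$, and $f_b\neq0$ because $|E_K|\geq3$. Write $f_b$ as a sum of extreme members of $\cC_Z$, and let $G=\sum_gG_g$ be one of them. Consider its average
\[
\overline G(\omega,y):=\frac1{|\ker\phi|}\sum_{y^0\in\ker\phi}G(\omega,y+y^0).
\]
We claim that $\overline G$ is a positive multiple of $f_b$.

The function $\overline G$ is nonnegative and nonzero. It vanishes wherever $f_b$ does, because $G$ does so and $f_b$ is invariant under $\ker\phi$. By (ii), the average of $G_g$ depends only on $\omega|_g$ and $\phi_g(y)$, hence only on $\omega|_g$ and $z_g$. Therefore
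\[
\overline G=\alpha(\omega)+\sum_{g\in E_K}\beta_g(\omega|_g)\,z_g
\]
for some real functions $\alpha$ and $\beta_g$. Taking $z$ to be a unit vector gives $\beta_g(\omega|_g)=-\alpha(\omega)$ for every $g$. So $\alpha$ takes the same value on any two states that agree on a member of $E_K$. Since $\Omega$ is linked, $\alpha$ is constant, and $\overline G=-\alpha f_b$. This proves the claim.

The averaging operator does not depend on $b$, so the ray of $G$ determines the zero set of $f_b$. The image under $\phi$ of the zero set of $f_b(\omega,\cdot)$ consists of the vectors at Hamming distance one from $b(\omega)$. As $|E_K|\geq3$, their coordinatewise majority is $b(\omega)$. Distinct charges therefore give distinct extreme rays of $\cC_Z$, and Lemma~\ref{lem:face} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For a rooted tree $T$ on $E$, write $F_m:=\sum_{e\in E}\sum_{J\in\cJ^e}a_J(m)x^J$. Each arc leaves one node and enters one node, so $F_m\geq\sum_e\delta_em=0$ on $\cX$. The next lemma shows that these functions and the monomials generate every nonnegative sum of tables.

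\begin{lemma}\label{lem:messages}
Let $f_e$ be a table on $e$ for each $e\in E$, with $\sum_ef_e\geq0$ on $\cX$. Then there are $\nu_m\geq0$, $m\in\cR_T$, such that
\[
f_e(J)\geq\sum_{m\in\cR_T}\nu_m\,a_J(m),\qquad\forall\,e\in E,\ J\in\cJ^e.
\]
\end{lemma}
\begin{proof}
For an arc $t$, let $A_t\subseteq E$ be its side not containing the root. Define
\[
m^*_t(J):=\min\Big\{\sum_{g\in A_t}f_g(x)\ \Big|\ x|_{S_t}=J\Big\}.
\]
Fix $e\in E$ and $x\in\cX$. For each arc $u$ entering $e$, change $x$ on the blocks that occur only in $A_u$, so that $\sum_{g\in A_u}f_g$ becomes $m^*_u(x|_{S_u})$. These changes do not interfere with one another. They affect neither $x|_e$ nor $x|_{S_t}$, where $t$ is the arc leaving $e$. Hence
\[
m^*_t(x|_{S_t})\leq f_e(x)+\sum_{u\text{ entering }e}m^*_u(x|_{S_u}).
\]
If $e$ is the root, the same holds with $0$ on the left, because $\sum_gf_g\geq0$. Thus $f_e\geq\delta_em^*$, and so $f_e(J)\geq a_J(m^*)$.

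The nontrivial equations in \eqref{eq:arr} form a hyperplane arrangement that contains the coordinate hyperplanes. Each of its closed regions is therefore a pointed cone generated by members of $\cR_T$. On such a region, the maximum defining $a_J(m)$ is attained at a fixed $x$, so every $a_J$ is linear there. It remains to express $m^*$ by the generators of a region containing it.
\end{proof}

For the lower bound, we route about $\log_2\mu(H)$ bits between two members of $E_K$ and let the charge depend on these bits in an arbitrary way. Exact copying would not always give a linked state space, since one path may meet every member of $E_K$. We therefore allow a small error on each path, together with a flag that switches the errors off.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} The system \eqref{eq:rep} is valid because $F_m\geq0$. Let $w$ satisfy it. Then $(w_J)_{J\in\cJ^e}$ is a probability vector for each $e\in E$. Suppose that no distribution on $\cX$ has these vectors as its marginals. A separating hyperplane, with its constant term absorbed into one table, gives tables $f_e$ with
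\[
\sum_ef_e\geq0\ \text{on }\cX\qquad\text{and}\qquad\sum_e\sum_{J\in\cJ^e}f_e(J)w_J<0.
\]
By Lemma~\ref{lem:messages} and $w\geq0$, this contradicts \eqref{eq:repc}. So such a distribution exists. By \eqref{eq:repb}, it has marginal $(w_i)_{i\in I}$ on every block $I$ that lies in a hyperedge. Resampling the remaining blocks independently according to $w$ shows that $w\in\MC^H$.

\medskip
\emph{Part (b).} Apply Lemma~\ref{lem:messages} to $(K,E_K)$ and $T_K$. It shows that $\cC(K)$ is generated by the monomials on members of $E_K$ and the functions $F_m$, $m\in\cR_{T_K}$. By Proposition~\ref{prop:decomp}, $\cC(V)$ is generated by monomials on simplices and the functions $x^{J_0}F_m$. For $w\in\MC^H_\cap$, the functional $\Lambda_w$ is nonnegative on the monomials, and $\Lambda_w(x^{J_0}F_m)$ is the left side of \eqref{eq:core}. Lemma~\ref{lem:functional} gives the representation.

Now take $T_K$ from Lemma~\ref{lem:GH}, with any root. The vector $m$ has $D\leq|E_K|\,\mu(H)$ coordinates, and \eqref{eq:arr} has at most $M=2|E_K|\,n^{2|V|}$ equations. A line is cut out by $D-1$ of them, so $|\cR_{T_K}|\leq2M^{D-1}$. There are at most $2^{|V|}$ atoms, at most $n^{|V|}$ choices of $J_0$ for each, and at most $2^{|V|}n^{|V|}$ nonnegativity constraints. Since $|E_K|\leq2^{|V|}$ and $n\geq2$, the total is at most $n^{c_2\mu(H)}$.

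\medskip
\emph{Part (c).} We always have $\fc(H)\geq2$, which settles the case where all cores are empty. Otherwise choose $K,e,e'$ with $\mu_K(e,e')=\mu(H)$. Give each $I\in K$ the capacity
\[
\gamma_I:=\lfloor\log_2|I|\rfloor-|E_I|,
\]
which is nonnegative by \eqref{eq:size}. The max-flow min-cut theorem with vertex capacities gives distinct $e$--$e'$ paths $P_1,\dots,P_s$ in $K$ and positive integers $n_1,\dots,n_s$ such that
\begin{equation}\label{eq:flow}
\sum_{k:I\in P_k}n_k\leq\gamma_I\quad(I\in K),\qquad
\sum_kn_k\geq\log_2\mu(H)-|K|\,(|E_K|+1).
\end{equation}
Here $s\geq0$ is bounded in terms of $|V|$, because the paths are distinct. Choose a third member $e''\in E_K$. The set $K\setminus e''$ is connected and meets both $e$ and $e'$, so it contains an $e$--$e'$ path $Q$.

For each $k$, give every block of $P_k$ a register with values in $\{1,\dots,2^{n_k}\}$. Give every block of $Q$ a flag with values in $\{0,1\}$. Let $\Omega_I$ be the set of joint values of the registers and the flag held by $I$. Then $|\Omega_I|\leq2^{\gamma_I+1}$, so \eqref{eq:room} holds. Let $\xi_k$ and $\xi'_k$ be the first and the last register of $P_k$. Define $\Omega$ by the following conditions.
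\begin{enumerate}
\item Consecutive flags on $Q$ are equal. Their common value is called $\theta$.
\item On each $P_k$ with at least two blocks, the first two registers differ by at most one, and all later consecutive registers are equal.
\item If the first flag is $1$, then all $\xi_k$ are even. If the last flag is $1$, then all $\xi'_k$ are even.
\end{enumerate}
Each condition involves two adjacent blocks, or only blocks of $e$, or only blocks of $e'$. So $\Omega$ is a state space. Note that $\theta=1$ forces $\xi=\xi'$.

We check that $\Omega$ is linked. Setting all flags to $0$ changes nothing on $e''$, so we may assume $\theta=0$. If $P_k$ is a single block, some member of $E_K$ misses it by Lemma~\ref{lem:core}, and its register can be set to $1$ in one step. If $P_k$ is longer, changing its first register changes nothing on $e'$, and changing all its other registers together changes nothing on $e$. Repeatedly lowering a largest one of $\xi_k,\xi'_k$ by one preserves Condition 2 and brings both to $1$. Thus every state is joined to the state with all flags $0$ and all registers $1$.

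Finally, let $h:\prod_k\{2,4,\dots,2^{n_k}\}\to\F_2$ be any function. Set $b_g=0$ for $g\neq e,e'$, and
\[
(b_e,b_{e'})=\begin{cases}(1,0)&\text{if }\theta=0,\\ (1+h(\xi),\,h(\xi'))&\text{if }\theta=1.\end{cases}
\]
The pair $(\theta,\xi)$ is determined by $\omega|_e$, and $(\theta,\xi')$ by $\omega|_{e'}$. The weight of $b(\omega)$ is always one. So $b$ is a charge. Every point of the domain of $h$ occurs as $\xi$ in a state with $\theta=1$, so distinct functions $h$ give distinct charges. Proposition~\ref{prop:charges} and \eqref{eq:flow} yield
\[
\log_2\fc(H)\geq2^{\sum_kn_k-s}\geq2^{-s-|K|(|E_K|+1)}\,\mu(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Menger's theorem gives $\mu(H)=d^\rho$, and $n=d|V|$. So the upper bound follows from (b), and the lower bound from (c) when \eqref{eq:size} holds. If \eqref{eq:size} fails, then $d^\rho$ is bounded in terms of $|V|$, and $\fc(H)\geq2$ suffices. The last assertion follows from Lemma~\ref{lem:core}. Indeed, after deleting at most one block, a nonempty core $K$ remains connected and still meets every member of $E_K$.
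\end{proof}

\section{Proof of Theorem~\ref{thm:lift}}\label{sec:lift}

The \emph{slices} of a function $f$ at a block $I$ are the functions $f_i$, $i\in I$, obtained by fixing the choice in $I$ to be $i$. A slack lifted from an instance with $|I'|\leq\kappa$ has at most $\kappa$ distinct slices at $I$.

Conversely, suppose that an extreme $f\in\cC(V)$ has at most $\kappa$ distinct slices at each $I\in L$, where $\kappa\geq2$. Choose $I'\subseteq I$ with $2\leq|I'|\leq\kappa$ that represents all the slices. Let $\pi$ fix $I'$ and send every other index of $I$ to one of $I'$ with the same slice. Then $f$ is the lift of its restriction to the smaller instance. This restriction is extreme, since a decomposition of it would lift to one of $f$. It therefore suffices to count slices.

\begin{lemma}\label{lem:slices}
Let $f$ be extreme in $\cC(K)$, let $I\in K$, and let $N$ be the set of neighbors of $I$ in $K$. Let $\cW_I$ be the space of sums of tables on sets $\sigma\subseteq N$ for which $\sigma\cup\{I\}$ is a simplex. Then there is a table $h$ on $N$ such that the number of distinct slices of $f$ at $I$ is two or is at most the number of vertices of
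\[
P=\{g\in\cW_I\mid g(J)+h(J)\geq0,\ \forall\,J\in\cJ^N\}.
\]
\end{lemma}
\begin{proof}
Fix $i_0\in I$ and let $h(J)=\min\{f_{i_0}(x)\mid x|_N=J\}$. Then $P=\{g\in\cW_I\mid f_{i_0}+g\geq0\}$, and every difference $f_i-f_{i_0}$ lies in $P$. If all of them are vertices, we are done. Otherwise, there are $i\in I$ and a nonzero $g\in\cW_I$ with $f_i\pm g\geq0$. Then $f\pm x_ig\in\cC(K)$. So $f$ is a multiple of $x_ig$, which has two distinct slices.
\end{proof}

We next construct facets of the triangle with many slices. Let $p\geq3$ and $\ell\geq1$. Index the coordinates of $\R^p$ by $0,\dots,p-1$, let $u_a$ be the unit vectors, and put $u=u_1+\dots+u_{p-1}$. Define
\begin{align*}
\Gamma&:=\{0\}\times\{0,\dots,\ell\}^{p-1},\\
\Theta&:=\{tu_a\mid 0\leq t\leq\ell,\ 1\leq a<p\}\cup\{\ell u,\ \ell u_1+(\ell-1)u_2\}.
\end{align*}
Then $\Theta\subseteq\Gamma$, $|\Gamma|=(\ell+1)^{p-1}$ and $|\Theta|\leq(p-1)\ell+3$.

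\begin{lemma}\label{lem:grid}
Let $H$ be a triangle on the blocks $\{0,\dots,p-1\}$, $B$ and $B'$. Let $j\mapsto\theta_j$ map $B$ onto $\Theta$, and let $k\mapsto\eta_k$ map $B'$ onto $\Gamma$. Then
\[
f(a,j,k):=\max_{a'}\big(\theta_j(a')-\eta_k(a')\big)-\theta_j(a)+\eta_k(a)
\]
is extreme in $\cC(V)$ and has $|\Gamma|$ distinct slices at $B'$. For fixed $\theta$, distinct maps $\eta$ give distinct extreme rays.
\end{lemma}
\begin{proof}
Clearly $f\in\cC(V)$. We have $f(a,j,k)-f(0,j,k)=\eta_k(a)-\theta_j(a)$, so the slice at $k$ determines $\eta_k$. As $\theta$ is not constant, the same identity shows that two proportional functions with the same $\theta$ are equal and have the same $\eta$.

It remains to show that any $G\in\cW(V)$ vanishing on the zero set of $f$ is a multiple of $f$. Write $G=\gamma(j,k)-\theta'_j(a)+\eta'_k(a)$ with $\theta'_j(0)=\eta'_k(0)=0$. Then
\begin{equation}\label{eq:tie}
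\theta'_j(a)-\eta'_k(a)=\gamma(j,k)\quad\text{whenever $a$ maximizes }\theta_j-\eta_k.
\end{equation}
We apply \eqref{eq:tie} to four kinds of pairs $(j,k)$.

If $a\geq1$, $\eta_k(a)=t$ and $\theta_j=tu_a$, then $0$ and $a$ are maximizers, so $\eta'_k(a)=\theta'_j(a)$. Hence $\eta'_k(a)=\psi_a(\eta_k(a))$ for all $k$, for some function $\psi_a$.

If $\eta_k=\theta_j$, then all coordinates are maximizers. Hence $\theta'_j(a)=\psi_a(\theta_j(a))$ for all $j$. Subtracting $\psi_a(0)$ from all $\theta'_j(a)$ and $\eta'_k(a)$ does not change $G$, so we may assume $\psi_a(0)=0$.

If $\theta_j=\ell u$ and $\eta_k=tu$, then every $a\geq1$ is a maximizer. So $\psi_a(\ell)-\psi_a(t)$ does not depend on $a$, for $0\leq t\leq\ell$. Thus all $\psi_a$ equal one function $\psi$.

If $\theta_j=\ell u_1+(\ell-1)u_2$ and $\eta_k=tu_1+(t-1)u_2$ with $1\leq t\leq\ell$, then $1$ and $2$ are maximizers. So $\psi(t)-\psi(t-1)=\psi(\ell)-\psi(\ell-1)$.

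Therefore $\psi(t)=\nu t$ for a constant $\nu$, which gives $\theta'=\nu\theta$ and $\eta'=\nu\eta$. Now \eqref{eq:tie} determines $\gamma$, and $G=\nu f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
\emph{Part (a).} By Proposition~\ref{prop:decomp}, an extreme member of $\cC(V)$ has the form $x^{J_0}f$, where $\tau\sqcup K$ is an atom and $f$ is extreme in $\cC(K)$. It has at most two distinct slices at any block outside $K$. If $I\in K\cap L$, then the neighbors of $I$ in $K$ lie outside $L$. The polyhedron in Lemma~\ref{lem:slices} thus has at most $\prod_{I'\notin L}|I'|$ inequalities, and so at most $\kappa$ vertices.

\medskip
\emph{Part (b).} If no core meets $L$, then the cones $\cC(K)$ do not depend on $d$, and Proposition~\ref{prop:decomp} gives $\fc(H)=O(d^{|L|})$.

Suppose that the conclusion of (a) holds for some constant $\kappa$. There are finitely many small instances, and each of their facets has at most $\kappa^{d|L|}$ lifts. So $\fc(H)=2^{O(d)}$. If a core $K$ contains a block of $L$, this block lies in two members of $E_K$. Then $\mu(H)\geq d$, and Theorem~\ref{thm:main}(c) gives $\fc(H)=2^{\Omega(d)}$. This proves the third case. It also shows that the final assertion follows from the bound in the second case.

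Now let $I_1,I_2\in L$ be adjacent blocks of a core $K$. We distinguish two cases.

\textit{Case 1: two members of $E_K$ contain both $I_1$ and $I_2$.} Then $\mu(H)\geq d^2$, and Theorem~\ref{thm:main}(c) gives $\fc(H)=2^{\Omega(d^2)}$.

\textit{Case 2: exactly one member $e\in E_K$ contains both.} By Lemma~\ref{lem:core} and \eqref{eq:size}, all blocks of $K$ have size at least four when $d\geq4$. Label three indices of each block in $K\setminus e$ by $0,1,2$. Define a local set $Z$ as follows. The blocks of $K\setminus e$ choose labeled indices, with equal labels on adjacent blocks. The blocks $I_1,I_2$ are free, and all other blocks are fixed. Since $K\setminus e$ is nonempty and connected, $Z$ is a copy of $\{0,1,2\}\times I_1\times I_2$.

On $Z$, the tables on $e$ are the functions of the choices in $I_1$ and $I_2$. Every other member of $E_K$ meets $K\setminus e$ and contains at most one of $I_1,I_2$. By Lemma~\ref{lem:core}, each of $I_1,I_2$ lies in such a member. Hence $\cC_Z$ is the cone of the triangle with block sizes $3,d,d$.

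Apply Lemma~\ref{lem:grid} with $p=3$ and $\ell=\lfloor\sqrt d\rfloor-1$. For large $d$, we have $|\Theta|\leq d$ and $d/2\leq|\Gamma|\leq d$. There are at least $|\Gamma|!=2^{\Omega(d\log d)}$ surjections $\eta$, and Lemma~\ref{lem:face} gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efrs}]
The number $\kappa(p,q)$ is the largest number of distinct slices of an extreme function at the third block. Lemma~\ref{lem:grid} with $\ell=\lfloor(q-3)/(p-1)\rfloor$ gives the lower bound. For the triangle, the polyhedron in Lemma~\ref{lem:slices} is a $p\times q$ dual transportation polyhedron. Such a polyhedron has at most $\binom{p+q-2}{p-1}$ vertices \cite{BR}, which gives the upper bound.
\end{proof}

\begin{example}\label{eg:ends}
Consider the triangle with block sizes $(4,4,d)$ or $(4,d,d)$, where $d\geq4$. Both instances satisfy \eqref{eq:size} and have $\mu(H)=4d$ and $n=\Theta(d)$. By Theorems~\ref{thm:main} and \ref{thm:lift}, the first has $2^{\Theta(d)}$ facets and the second has $2^{\Theta(d\log d)}$. So each of the two bounds in Theorem~\ref{thm:main} is attained.
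\end{example}

\section{Conclusion and discussion}\label{sec:con}

We extended the join tree description of $\MC^H$ to all hypergraphs, and showed that the connectivity parameter $\mu(H)$ governs the size of a shortest half-space representation. We also found a condition on the cores that decides whether lifting from bounded instances gives every facet. The following points are not settled here.
\begin{itemize}
\item For blocks of unequal size, our lower bounds require Condition~\eqref{eq:size}. We do not know whether Theorem~\ref{thm:main}(c) holds without it. Some condition is needed in Theorem~\ref{thm:lift}(b), because all facets of the triangle with sizes $(2,d,d)$ are lifted from sizes $(2,2,2)$ \cite[Proposition 11]{EFRS}.
\item For blocks of equal size, it remains to decide for which hypergraphs the factor $\log d$ in Corollary~\ref{cor:equal} is present.
\item We did not optimize the dependence of the constants on $|V|$. Our lower bound says little about instances with many small blocks.
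\end{itemize}

\end{document}
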